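\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\eps}{\epsilon}
\newcommand{\so}{\sigma_0}
\newcommand{\uo}{u_0}
\newcommand{\hu}{\hat{u}_0}
\newcommand{\hs}{\hat{\sigma}_0^2}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\var}{\mathrm{Var}}

\begin{document}
\title{A Tilted-Mean Approach to the Consistency of the Generalized Fourier Estimators of the Null Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{JPW}, Jin, Peng and Wang used a generalized Fourier transform to estimate the null mean and variance of a Gaussian mixture whose non-null components have elevated means. Their main theorem says that the two estimators are uniformly consistent when the non-null effects are sparse, separated from the null, or smoothly distributed. We give a short proof of this theorem. The estimators are the two real coordinates of one complex number, an exponentially tilted sample mean, so their joint error is exactly a ratio of two sample averages. One second-moment bound controls both averages, and no perturbation analysis of the estimators is needed. The argument bounds the error from above and below for finite samples, and places no restriction on the null mean.
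\end{abstract}

\begin{quote} \small
{\bf Keywords}: empirical null, exponential tilting, Gaussian mixture, generalized Fourier transformation, uniform consistency.
\end{quote}
\begin{quote} \small
{\bf AMS subject classifications}: Primary 62G05; secondary 62G10, 62G20.
\end{quote}

\section{Introduction}
In large-scale multiple testing, one observes test statistics $X_1,\ldots,X_n$, most of which come from a common {\it null density}. Efron \cite{Efron} showed with microarray data that this density can differ markedly from the one predicted by theory. He proposed to model it as $N(\uo,\so^2)$ and to learn the {\it null parameters} $(\uo,\so^2)$ from the data. The difficulty is that the sample also contains non-null effects, whose proportion need not be small.

\subsection{Gaussian mixture models with elevated means}
Let $\phi$ be the standard normal density. Throughout, the $X_j$ are iid with density
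\begin{equation} \label{model}
f(x) = (1-\eps)\frac{1}{\so}\phi\Bigl(\frac{x-\uo}{\so}\Bigr) + \eps\int \frac{1}{\sigma}\phi\Bigl(\frac{x-u}{\sigma}\Bigr)\,dH(u,\sigma).
\end{equation}
Here $\eps<1/2$ is the proportion of non-null effects and $H$ is their mixing distribution. We consider the case of {\it elevated means}, $P_H(u>\uo)=1$. A non-null variance may lie on either side of $\so^2$.

\subsection{The generalized Fourier approach to estimating the null parameters}
For mixtures with elevated variances, $P_H(\sigma\ge\so)=1$, Jin and Cai \cite{JC} recovered the null parameters from the empirical characteristic function and its derivative at a high frequency. Cai and Jin \cite{CJ} showed that these estimators are rate optimal under smoothness conditions. When all components have the same variance, minimax rates have been studied, with other estimators, by Carpentier et al.\ \cite{CDRV} for one-sided shifts and by Kotekal and Gao \cite{KG} for arbitrary shifts.

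To treat elevated means with unequal variances, Jin, Peng and Wang \cite{JPW} rotated the frequency in the complex plane. Put
\[
\omega = -(1+i)/\sqrt2, \qquad \varphi_n(t) = \frac1n\sum_{j=1}^n e^{\omega tX_j},
\]
so that $\omega^2=i$. At a frequency $t>0$ with $\varphi_n(t)\neq0$, their estimators are
\begin{equation} \label{estimators}
\hu = -\frac{\sqrt2}{|\varphi_n(t)|}\frac{d}{dt}|\varphi_n(t)|, \qquad
\hs = \frac{\sqrt2\,\re\bigl(\omega\,\overline{\varphi_n(t)}\,\varphi_n'(t)\bigr)}{t\,|\varphi_n(t)|^2}.
\end{equation}
Their main result \cite[Theorem 2.1]{JPW} is the uniform consistency of this pair. Its proof, the only one we know of, follows the plan of \cite{JC}. Each estimator is viewed as a nonlinear functional of $\varphi_n$ and is compared with the same functional of $E\varphi_n$. This takes separate variance bounds for $\varphi_n$ and $\varphi_n'$, a perturbation inequality for each functional, bounds on the coefficients of those inequalities, and a bias calculation for each functional \cite[Lemmas 2.1--2.4]{JPW}.

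\subsection{A tilted-mean approach to the estimation error}
It is a classical property of exponential tilting (the Esscher transform \cite{Esscher}) that reweighting $N(u,\sigma^2)$ by $e^{zx}$ moves its mean to $u+z\sigma^2$. When $z$ is not real, this one number determines both $u$ and $\sigma^2$. We shall see that (\ref{estimators}) applies this rule to the sample, with $z=\omega t$.

To measure the error, let
\[
Y_j = X_j-\uo, \qquad W_j = e^{zY_j-z^2\so^2/2},
\]
and form the two averages
\[
D = \frac1n\sum_{j=1}^n W_j, \qquad N = \frac1n\sum_{j=1}^n (Y_j-z\so^2)W_j.
\]
Our loss is
\[
L_n = \max\{|\hu-\uo|,\; t\,|\hs-\so^2|\},
\]
with $L_n=\infty$ if $\varphi_n(t)=0$, that is, if $D=0$.

\begin{lemma} \label{lemma:ratio}
If $D\ne0$, then
\begin{equation} \label{ratio}
(\hu-\uo)+z(\hs-\so^2) = N/D,
\end{equation}
and consequently $\frac12|N/D| \le L_n \le \sqrt2\,|N/D|$.
\end{lemma}

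This identity takes the place of Lemmas 2.2--2.4 of \cite{JPW}: it only remains to see that $N$ is small and $D$ is not. The two variance calculations of \cite{JPW} are replaced by one monotonicity argument, which removes the non-null means before any integral is computed. The bounds on $ED$ and $EN$ are essentially those of \cite{JPW}. The normalization by the null transform also comes from that paper, where $1-D$ serves to estimate $\eps$.

Section \ref{sec:main} gives the variances and means of $D$ and $N$, and states the theorem. All lemmas and the theorem are proved in Section \ref{sec:proofs}.

\section{Main results} \label{sec:main}
As in \cite{JPW}, the proportion $\eps=\eps_n$ and the mixing distribution $H=H_n$ may change with $n$.

\subsection{Asymptotic framework}
Fix $\eps_0\in(0,1/2)$, $A>0$ and $\gamma\in(0,1/A)$. Let $\Lambda_n(\eps_0,A)$ be the class of densities (\ref{model}) with
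\[
0<\eps_n\le\eps_0, \qquad \so^2\le A, \qquad P_{H_n}(u>\uo,\ \sigma^2\le A)=1.
\]
The class in \cite{JPW} has the further constraint $\uo\ge-A$, which we do not need. From now on
\[
t=t_n=\sqrt{\gamma\log n},
\]
and $n$ is large enough that $t\ge1$. For a component $N(u,\sigma^2)$ of the mixture, write
\[
\delta=u-\uo, \qquad \kappa=(\sigma^2-\so^2)/2.
\]
Thus $\delta\ge0$ and $|2\kappa|\le A$, and the null component has $\delta=\kappa=0$.

\subsection{The stochastic term}
For a complex random variable $V$, let $\var(V)=E|V-EV|^2$.

\begin{lemma} \label{lemma:var}
For every $f\in\Lambda_n(\eps_0,A)$,
\[
\var(D)+\var(N) \;\le\; v_n \;\equiv\; (1+A+2A^2t^2)\,n^{A\gamma-1}.
\]
\end{lemma}
Since $A\gamma<1$, the bound $v_n$ tends to $0$ faster than every power of $1/t_n$.

\subsection{The bias term}
Put
\[
b_n=|EN|, \qquad \beta_n = 2\eps_n t\,\bigl|E_{H_n}[\kappa\, e^{z\delta+i\kappa t^2}]\bigr|,
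\]
and note that $|e^{z\delta+i\kappa t^2}|=e^{-\delta t/\sqrt2}\le1$.

\begin{lemma} \label{lemma:mean}
For every $f\in\Lambda_n(\eps_0,A)$,
\begin{equation} \label{means}
ED = 1-\eps_n+\eps_nE_{H_n}[e^{z\delta+i\kappa t^2}], \qquad
EN = \eps_nE_{H_n}[(\delta+2\kappa z)e^{z\delta+i\kappa t^2}].
\end{equation}
In particular, $1-2\eps_0\le|ED|\le1$ and $b_n\le 1/t+\beta_n$.
\end{lemma}

Each of the three conditions of \cite{JPW} makes $\beta_n$ small. To give uniformity a precise meaning, we fix the sequences $a_n,\delta_n$ and the constants $c_0,C,\alpha>0$ that appear below.

\medskip
{\it Condition (a). Sparsity.} Suppose $\eps_n\le a_n$, where $a_nt_n\to0$. Then
\[
\beta_n\le Aa_nt_n.
\]

{\it Condition (b). Separated means.} Suppose $P_{H_n}(u>\uo+\delta_n)=1$, where
\[
\liminf_{n\to\infty}\frac{\delta_nt_n}{\sqrt2\log t_n}\ge 1+c_0.
\]
Then, for all large $n$,
\[
\beta_n\le At_ne^{-\delta_nt_n/\sqrt2}\le At_n^{-c_0/2}.
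\]

{\it Condition (c). Smoothness.} Suppose $(\delta,\kappa)$ has a joint density under $H_n$, and that the Fourier transform $h_n^{FT}(s|\delta)=E_{H_n}[e^{is\kappa}\,|\,\delta]$ of the conditional density of $\kappa$ satisfies, for all $\delta$ and all $s>0$,
\begin{equation} \label{FT}
|h_n^{FT}(s|\delta)|\le C(1+s)^{-\alpha}, \qquad \Bigl|\frac{d}{ds}h_n^{FT}(s|\delta)\Bigr|\le C(1+s)^{-(\alpha+1)}.
\end{equation}
As $\kappa$ is bounded, the derivative equals $iE_{H_n}[\kappa e^{is\kappa}\,|\,\delta]$. Conditioning on $\delta$ and taking $s=t_n^2$, we get
\[
\beta_n\le Ct_n(1+t_n^2)^{-(\alpha+1)}\le Ct_n^{-(2\alpha+1)}.
\]

Let $\Lambda_n^*$ consist of the densities in $\Lambda_n(\eps_0,A)$ that satisfy at least one of (a), (b) and (c). The three bounds and Lemma \ref{lemma:mean} give
\begin{equation} \label{bias}
\sup_{f\in\Lambda_n^*}b_n\to0.
\end{equation}
The second assertion of the following theorem contains Theorem 2.1 of \cite{JPW}.

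\begin{thm} \label{thm:main}
Fix $\eps_0\in(0,1/2)$, $A>0$ and $\gamma\in(0,1/A)$, and let $\eta=1/2-\eps_0$. If $t_n\ge1$, $f\in\Lambda_n(\eps_0,A)$ and $0<x\le\eta$, then with probability at least $1-v_n/x^2$,
\begin{equation} \label{twosided}
\frac{b_n-x}{3}\;\le\;L_n\;\le\;\frac{\sqrt2\,(b_n+x)}{\eta}.
\end{equation}
Consequently, $\hu$ and $\hs$ are consistent uniformly over $\Lambda_n^*$. In fact, for every $\rho>0$,
\[
\lim_{n\to\infty}\ \sup_{f\in\Lambda_n^*}P_f\Bigl(\max\{|\hu-\uo|,\ t_n|\hs-\so^2|\}>\rho\Bigr)=0.
\]
\end{thm}

The rates obtained from Lemmas 2.3--2.4 of \cite{JPW} are retained as well. Taking $x=t_n\sqrt{v_n}$ gives $L_n=O(b_n+n^{(A\gamma-1)/2}\log n)$ with probability tending to $1$, and $b_n=(1-\eps_n)|r'(t_n)|$ in the notation of that paper.

One point about condition (c) deserves comment. In \cite{JPW}, (\ref{FT}) is printed with $t_n$ in place of $s$. We read it as a decay condition in a free frequency variable. This is how \cite{JPW} uses it, at a frequency of order $t_n^2$, in the proof of its Theorem 3.1, and it matches the analogous condition (2.3) of \cite{CJ}. Our proof needs only the second inequality, and only at $s=t_n^2$. The next lemma, which plays no part in the proof of the theorem, shows that the single point $s=t_n$ would not do.

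\begin{lemma} \label{lemma:point}
For every $\alpha>0$ there are a constant $C$ and densities $f_n\in\Lambda_n(\eps_0,A)$ with $(\uo,\so^2)=(0,A/2)$ such that (\ref{FT}) holds at $s=t_n$ for all large $n$, but $(\hu,\hs)$ is not consistent.
\end{lemma}

\section{Proofs} \label{sec:proofs}

\subsection{Proof of Lemma \ref{lemma:ratio}}
Let $m=\sum_jX_je^{zX_j}/\sum_je^{zX_j}$ be the tilted sample mean. Then $\varphi_n'/\varphi_n=\omega m$ and $\frac{d}{dt}\log|\varphi_n|=\re(\omega m)$, so (\ref{estimators}) becomes
\[
\hu=-\sqrt2\,\re(\omega m)=\re(m)-\im(m), \qquad t\hs=\sqrt2\,\re(\omega^2m)=-\sqrt2\,\im(m).
\]
Hence $\hu+z\hs=m$. Subtracting $\uo+z\so^2$ gives (\ref{ratio}). Finally, for real $p$ and $q$,
\[
|p+\omega q|^2=(p-q/\sqrt2)^2+q^2/2=(q-p/\sqrt2)^2+p^2/2,
\]
and $|p+\omega q|\le|p|+|q|$. So $|p+\omega q|$ lies between $\max\{|p|,|q|\}/\sqrt2$ and $2\max\{|p|,|q|\}$. Take $p=\hu-\uo$ and $q=t(\hs-\so^2)$. \qed

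\subsection{Proof of Lemma \ref{lemma:var}}
Put $\lambda=\sqrt2\,t\ge1$. Since $z^2=it^2$, we have $|W_j|^2=e^{-\lambda Y_j}$. By independence,
\[
\var(D)+\var(N)\le\frac1nE\psi(Y_1), \qquad \psi(y)=(1+|y-z\so^2|^2)\,e^{-\lambda y}.
\]
The function $\psi$ is nonincreasing on the real line, because the derivative of its first factor is at most $2|y-z\so^2|\le1+|y-z\so^2|^2$. Given the component from which it is drawn, $Y_1=\delta+\sigma Z$ with $Z\sim N(0,1)$ and $\delta\ge0$, so $\psi(Y_1)\le\psi(\sigma Z)$. Now $e^{-\lambda y}$ times the $N(0,\sigma^2)$ density is $e^{\sigma^2t^2}$ times the $N(-\lambda\sigma^2,\sigma^2)$ density. Therefore, for fixed $\sigma^2\le A$,
\[
E\psi(\sigma Z)=e^{\sigma^2t^2}\bigl(1+\sigma^2+|\lambda\sigma^2+z\so^2|^2\bigr)\le n^{A\gamma}(1+A+2A^2t^2),
\]
where we used $|\lambda\sigma^2+z\so^2|^2=t^2[\sigma^4+(\sigma^2-\so^2)^2]$. Averaging over the components gives the claim. \qed

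\subsection{Proof of Lemma \ref{lemma:mean}}
If $Y\sim N(\delta,\sigma^2)$, then $Ee^{zY}=e^{z\delta+z^2\sigma^2/2}$ and $E[Ye^{zY}]=(\delta+z\sigma^2)Ee^{zY}$. The summands of $D$ and $N$ are integrable by the preceding proof, so averaging over the components gives (\ref{means}). The inequalities follow from $e^{-\delta t/\sqrt2}\le1$ and $\delta e^{-\delta t/\sqrt2}\le\sqrt2/(et)\le1/t$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lemma:var} and Markov's inequality, with probability at least $1-v_n/x^2$,
\[
|D-ED|^2+|N-EN|^2\le x^2.
\]
On this event $b_n-x\le|N|\le b_n+x$. Also $\eta\le|D|\le3/2$, since $2\eta\le|ED|\le1$ by Lemma \ref{lemma:mean}. Lemma \ref{lemma:ratio} now gives (\ref{twosided}). For the second assertion, take $x=1/t_n$ with $n$ large, and use (\ref{bias}) and $t_n^2v_n\to0$. \qed

\subsection{Proof of Lemma \ref{lemma:point}}
Let $g$ be a $C^\infty$ probability density with compact support in $(0,A/4)$, and let $\mu>0$ be its mean. Take $\eps_n=\eps_0$. Under $H_n$, let $\delta$ be uniform on $(0,t^{-2})$, and let $\kappa$ be independent of $\delta$ with density $k_ng(\kappa)[1+\cos(t^2\kappa)]$, where $k_n$ is the normalizing constant. Then $\sigma^2=A/2+2\kappa\le A$, so $f_n\in\Lambda_n(\eps_0,A)$, and
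\[
h_n^{FT}(s|\delta)=k_n\bigl[g^{FT}(s)+\tfrac12g^{FT}(s+t^2)+\tfrac12g^{FT}(s-t^2)\bigr].
\]
Both $g^{FT}$ and its derivative decay faster than every power. Setting $s=0$ shows that $k_n\to1$. At $s=t\ge2$, all three arguments have absolute value at least $t$, so (\ref{FT}) holds there with $C$ independent of $n$.

At $s=t^2$, however, the derivative tends to $\frac12(g^{FT})'(0)=i\mu/2$, that is, $E_{H_n}[\kappa e^{i\kappa t^2}]\to\mu/2$. Since $|z\delta|\le1/t$, (\ref{means}) gives $b_n/t\to\eps_0\mu$. By the lower bound in (\ref{twosided}) with $x=\eta$, with probability tending to $1$,
\[
\max\{|\hu-\uo|,\ |\hs-\so^2|\}\ge L_n/t\ge\eps_0\mu/4.
\]
So the pair is not consistent. \qed

\end{document}
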